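# The Volume of the Gaps in Parrilo's Sum-of-Squares Hierarchy over the Copositive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge5$, every Parrilo cone $\mathcal K_n^{(r)}$ misses an open part of the copositive cone. We determine how large that part is. Within the unit ball its volume is $(\gamma_n+o(1))\,r^{-12}$, with $0<\gamma_n<\infty$ and the same exponent for every $n\ge5$. The constant is computed from a single convex cone of $5\times5$ matrices, defined by sums of squares of entire functions of exponential type, which arises as a scaling limit of the hierarchy. For a random standard quadratic program, the $\nu$-th moment of the error at level $r$ has order $r^{-8-4\nu}$. The level is inexact with probability $r^{-8}$, up to a logarithmic factor. The upper bounds come from one localization principle: the error decays exponentially unless the quadratic form is nearly flat in four variables at once.

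**Keywords:** copositive cone, Parrilo hierarchy, entry level, average-case convergence, scaling limit

**MSC:** 90C22, 90C23, 14P10, 15B48

## 1 Introduction

Let $\mathrm{COP}_n$ be the cone of real symmetric $n\times n$ matrices $A$ whose form $q_A(y)=y^\top Ay$ is nonnegative for $y\ge0$. Parrilo [14] approximates it from within by the cones
$$\mathcal K_n^{(r)}=\{A:\ |x|^{2r}p_A(x)\text{ is a sum of squares}\},\qquad p_A(x)=q_A(x_1^2,\dots,x_n^2).$$

Their simplest use is in standard quadratic optimization [5]. The minimum $v(A)$ of $q_A$ on the standard simplex is the largest $\lambda$ with $A-\lambda J\in\mathrm{COP}_n$, where $J$ is the all-ones matrix. Replacing $\mathrm{COP}_n$ by $\mathcal K_n^{(r)}$ gives a lower bound on $v(A)$. We write $\delta_r(A)$ for its error.

Level zero is exact for $n\le4$ [7]. No level is exact for $n\ge5$ [8], although the levels together exhaust $\mathrm{COP}_5$ [16]. Shen and Zhong [17] separated the levels one to four by explicit matrices and inscribed a ball in $\mathcal K_5^{(2)}\setminus\mathcal K_5^{(1)}$. In their computations the windows of separators become thin as the level rises, and they drift toward lopsided scalings of the Horn matrix. This suggests a question they do not pose. *How much volume do the gaps contain, and do lopsided $5\times5$ matrices account for all of it?*

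Fix $n\ge5$, let $\mathbb B$ be the Frobenius unit ball, and put
$$\Gamma_r=\mathbb B\cap\bigl(\mathrm{COP}_n\setminus\mathcal K_n^{(r)}\bigr).$$
We prove five results.

1. **The missing volume has exponent twelve** (Theorem 5.4): $r^{12}\operatorname{vol}\Gamma_r$ converges to a constant $\gamma_n\in(0,\infty)$.
2. **One $5\times5$ cone governs every $n$** (Proposition 5.3). Near the boundary points that carry this volume, the rescaled hierarchy converges to a cone $\mathcal W\subset\mathrm{COP}_5$. This gives a formula for $\gamma_n$.
3. **Every moment of the error has a sharp order** (Theorem 4.4): for $A$ uniform in $\mathbb B$ and $\nu>0$, we have $\mathbb E\,\delta_r(A)^\nu\asymp r^{-8-4\nu}$.
4. **Inexactness has exponent eight** (Theorem 6.2): $c\,r^{-8}\le\mathbb P(\delta_r(A)>0)\le C\,r^{-8}\log^8r$.
5. **A localization principle** (Theorem 3.2): $\delta_r(A)\le Cr^{-4}e^{-c\rho r}$ unless $A$ has a four-variable degeneracy at scale $\rho$.

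The number twelve has a short explanation. Level $r$ cannot resolve the scaling $D_s=\operatorname{diag}(s,1,1,1,1)$ once $s\ll r^{-2}$, and the map $M\mapsto D_sMD_s$ multiplies volume by $s^6$. The main task is to show that nothing else contributes more.

*Context and related work.*

*Worst-case rates.* The error is $O(1/r)$ by [5], and $O(r^{-2})$ by the kernel method of Fang and Fawzi [9]. Blomenhofer et al. [4] announced, with Lean certificates, the optimal rate $r^{-4}$ on spheres and other regular sets. Our argument recovers that rate for $p_A$, and we claim no novelty for it.

*Average-case rates.* The closest work is by Baldi, Kozhasov and Slot [3], who introduced the average-case analysis of sums of squares in fixed dimension. For nondegenerate Gaussian forms on a sphere, they place the exponent of the expected error between $4.66$ and $284$. They also state a Lean-certified rate $r^{-32}$, up to a power of $\log r$, for Kostlan forms. The even quartics $p_A$ form a null set in their model, so those results do not apply to Parrilo's cones. Here the exponent is different, the expected error has no logarithmic loss, and the rescaled volume has a limit. Volumes of copositive cones as $n\to\infty$ are studied in [12].

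*Generic convergence.* Nie [13] proved generic finite convergence of sum-of-squares hierarchies, and Huang [11] bounds the exact level through optimality parameters. Bach and Rudi [2] prove fast convergence at a nondegenerate minimizer. Theorem 3.2 tolerates three degenerate variables, which is what produces the sharp exponent.

*Methods.* The choice of scale and the elimination of variables in Section 3 follow Fefferman and Phong [10]. We stop their induction early, using Diananda's theorem. Level-zero certificates on the pieces of a subdivision appear in [1]. Proposition 4.3 quantifies the scaling arguments of [8, 15], and related lower bounds from quartics that are not sums of squares appear in [3, 4].

*Roadmap.* Section 2 collects three lemmas. Section 3 proves the localization principle, and Section 4 derives the exponents. Section 5 identifies the limit, and Section 6 treats exactness.

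### Notation

$\mathcal S^n$ is the space of symmetric matrices, with volume $\prod_{i\le j}dA_{ij}$. The standard simplex and the unit sphere in $\mathbb R^n$ are $\Delta$ and $\mathbb S$. We write $x^{\circ2}$ for the coordinatewise square and $Q(a,\rho)$ for the cube $\{x:\|x-a\|_\infty\le\rho\}$. The relation $f\succeq g$ means that $f-g$ is a sum of squares of polynomials. Positive constants $c,C$ may change from line to line. They may depend on $n$ and on data fixed in a statement, but never on $r$.

## 2 Preliminaries

This section moves the hierarchy to the sphere and defines the degeneracy that controls it.

### 2.1 Thresholds and the sphere

Let $\Sigma_k$ be the closed convex cone of functions on $\mathbb S$ that are sums of squares of polynomials of degree at most $k$. By [6],
$$A\in\mathcal K_n^{(r)}\iff p_A\in\Sigma_{r+2}.$$
In terms of the threshold $\varepsilon_r(A)=\min\{\varepsilon\ge0:A+\varepsilon J\in\mathcal K_n^{(r)}\}$ of [17], we have $\delta_r(A)=\varepsilon_r(A-v(A)J)$. Thus $A\in\mathrm{COP}_n\setminus\mathcal K_n^{(r)}$ exactly when $0\le v(A)<\delta_r(A)$.

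The function $\delta_r$ is positively homogeneous and constant on lines in direction $J$. Such a line that meets $\mathbb B$ meets $2\mathbb B$ in a segment of length at least $2$. By Fubini's theorem, for every measurable $X$ invariant under adding multiples of $J$,
$$\operatorname{vol}(\Gamma_r\cap X)\le C\int_{2\mathbb B\cap X}\delta_r.\tag{1}$$

### 2.2 Charts, reductions and flatness

Substituting $y_i=1-\sum_{j\ne i}y_j$ in $q_A$ gives a polynomial $q_{A,i}$ of degree at most two in the other variables. We call such polynomials *quadratics*. We identify a symmetric matrix $M$ with the quadratic $g_M(y)=(1,y)^\top M(1,y)$. Then $A\mapsto q_{A,i}$ is a unimodular congruence, so it preserves volume.

**Definition 2.1.** Partition the variables of a quadratic $q$ into sets $Z,E,R$, and suppose the Hessian block of $q$ on $E$ is positive definite. The quadratic
$$g(y_R)=\min_{y_E\in\mathbb R^E}q(y_Z=0,\,y_E,\,y_R)$$
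is a *reduction* of $q$ in $|R|$ variables. The sets $Z$ and $E$ may be empty. A quadratic $g$ is *$(K,\rho)$-flat* if $|g(x^{\circ2})|\le K\rho^4$ on some cube $Q(a,\rho)$.

By the Schur complement criterion, a reduction of a reduction is a reduction.

### 2.3 Three lemmas

For an integer $m\ge2$, define the penalty
$$P_{m,\rho}(z)=\rho^4\bigl(|z/\rho|^{2m}+|z/\rho|^{2m+2}\bigr).$$
It increases in the order $\succeq$ when $\rho$ decreases or when coordinates are appended to $z$. Integrals over $\mathbb S$ use the uniform probability measure.

**Lemma 2.2 (Small polynomials).** *If $k\ge1$, $\deg e\le2k$ and $|e|\le1$ on $\mathbb S$, then $e+(3k)^n\in\Sigma_k$.*

*Proof.* The reproducing kernel of the polynomials of degree at most $2k$ on $\mathbb S$ has the form $\Phi(x\cdot a)$ with $\deg\Phi\le2k$. It is bounded by the dimension of that space, hence by $(3k)^n$. By the Markov–Lukács theorem,
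$$(3k)^n+e(a)\Phi(t)=s_0(t)+(1-t^2)s_1(t),$$
where $s_0,s_1$ are sums of squares and both terms have degree at most $2k$. Put $t=x\cdot a$, use $1-(x\cdot a)^2=|x-(x\cdot a)a|^2$ on $\mathbb S$, and integrate over $a$. ∎

**Lemma 2.3 (Positivity at one point).** *Let $h$ be a polynomial of degree at most four on $\mathbb R^d$. Suppose its Taylor coefficients at $a$ are bounded by $\Lambda$ and $h(a)\ge1/\Lambda$. There is $C=C(d,\Lambda)$ such that, for all $m\ge2$,*
$$h+C^mP_{m,1}(x-a)\succeq0,\qquad x_j^2h+C^mP_{m,1}(x-a)\succeq0\quad\text{if }|a_j|\le1.$$

*Proof.* Put $z=x-a$ and $t=|z|^2$. Write each nonconstant monomial as $z^\beta z^\gamma$ with $|\beta|\le2$ and $1\le|\gamma|\le2$. Using $\eta z^{2\beta}+\eta^{-1}z^{2\gamma}\succeq\pm2z^\beta z^\gamma$ with small $\eta$, we get
$$h\succeq\tfrac1{2\Lambda}-C_1(t+t^2).$$
The right side is nonnegative on some interval $[0,t_0]$ with $t_0>0$. For large $C_2$ we have $(C_2t)^m\ge(C_2t)^2\ge C_1(t+t^2)$ when $t\ge t_0$. A polynomial nonnegative on $[0,\infty)$ has the form $s_0+ts_1$ with $s_0,s_1$ sums of squares. Hence $h+(C_2t)^m\succeq0$. For the second claim, multiply by $x_j^2$ and use $2+2t\succeq x_j^2$. ∎

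**Lemma 2.4 (Averaging).** *There is $C_0=C_0(n)\ge1$ with the following property. Let $\lambda\ge0$, and suppose $p+\lambda P_{m,\rho}(x-a)\in\Sigma_l$ for every $a\in\mathbb S$. Then, for every $k\ge1$,*
$$p+\lambda\rho^4(t^{2m}+t^{2m+2})\in\Sigma_{l+k},\qquad t=\frac{C_0m}{\rho k}.$$

*Proof.* Put $L=m+n$ and $N=\lfloor k/L\rfloor+1$. The Jackson kernel
$$\kappa(\cos\theta)=\Bigl(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Bigr)^{2L}$$
is a polynomial of degree $L(N-1)\le k$. It is at least $(2/\pi)^{2L}$ for $\theta\le1/N$, and at most $\min(1,\pi/(N\theta))^{2L}$ on $[0,\pi]$. For $x\in\mathbb S$ and $j\in\{m,m+1\}$, polar coordinates therefore give
$$\int\kappa(x\cdot a)^2\,da\ge c^mN^{1-n},\qquad\int\kappa(x\cdot a)^2|x-a|^{2j}\,da\le C^mN^{1-n-2j}.$$
Both integrals are independent of $x$. Since $N\ge k/L$, the second divided by the first is at most $(C_0m/k)^{2j}$. Multiply the hypothesis by $\kappa(x\cdot a)^2$, integrate over $a$, and normalize. ∎

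## 3 Where the error can be large

Lemma 2.4 reduces the problem to finding a certificate around each point. We construct one by eliminating variables. If only three remain, we use Diananda's theorem [7]: a copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one.

**Proposition 3.1 (Local certificates).** *For $d\ge0$ and $\Lambda\ge1$ there is $K=K(d,\Lambda)\ge1$ with the following property. Let $q$ be a quadratic in $d$ variables, let $0<\rho\le\tau$, and suppose $0\le q(x^{\circ2})\le\Lambda\tau^4$ on $Q(a,\tau)$. Then, for every $m\ge2$,*
$$q(x^{\circ2})+\chi\rho^4+K^mP_{m,\rho}(x-a)\succeq0.$$
*Here $\chi=1$ if $q$ has a $(K,\rho)$-flat reduction in at least four variables, and $\chi=0$ otherwise.*

*Proof.* By changing signs we may assume $a\ge0$. The statement is invariant under replacing $q(y)$ by $\sigma^{-4}q(\sigma^2y)$ and dividing $a,\rho,\tau$ by $\sigma$. Increasing $K$ only weakens it. Put $f(x)=q(x^{\circ2})$. We argue by induction on $d$.

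*At most three variables.* Rescale so that $\tau=1$, and set
$$b_j=\max(a_j-\tfrac1{10},0),\qquad\lambda_j(y)=\frac{y_j-b_j^2}{(a_j+1)^2-b_j^2},\qquad\lambda_0=1-\sum_{j=1}^d\lambda_j.$$
These are barycentric coordinates of a simplex on which $0\le q\le\Lambda$. So $q=\lambda^\top B\lambda$, where $B$ is copositive with entries $O(\Lambda)$. Write $B=B_0+N$ with $B_0$ positive semidefinite and $N$ entrywise nonnegative. The diagonal of $B_0$ is at most $\Lambda$, so $N$ also has entries $O(\Lambda)$.

All the polynomials $\lambda_j(x^{\circ2})$ have bounded Taylor coefficients at $a$. For $j\ge1$ we have $\lambda_j(a^{\circ2})\le1/10$, so $\lambda_0(a^{\circ2})\ge7/10$. If $b_j>0$, then $\lambda_j(a^{\circ2})\ge1/121$. If $b_j=0$, then $a_j\le1/10$ and $\lambda_j(x^{\circ2})=x_j^2/(a_j+1)^2$. Each product $\lambda_j\lambda_l$ is therefore a square or a bounded nonnegative multiple of a polynomial covered by Lemma 2.3. This proves the claim with $\chi=0$.

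*Choice of scale.* Let $d\ge4$. By equivalence of norms on quartics, the Taylor coefficients of $f$ of order $k$ at $a$ are $O(\tau^{4-k})$. Choose $\Lambda_0=\Lambda_0(d,\Lambda)\ge1$ so that
$$f(a)\le\Lambda_0\sigma^4,\qquad\partial_j^2f(a)\le\Lambda_0\sigma^2\quad\text{for all }j\tag{2}$$
holds at $\sigma=\tau$. Take the least $\sigma\in[\rho,\tau]$ satisfying (2), and rescale so that $\sigma=1$.

Let $f_2,f_4$ be the Taylor parts of orders two and four. The coefficients of $f_4$ are unchanged by rescaling, so they are bounded. On the unit cube,
$$0\le f(a+z)+f(a-z)=2\bigl(f(a)+f_2(z)+f_4(z)\bigr).$$
Thus the eigenvalues of $f_2$ are bounded below. Their sum is bounded above by (2), so $f_2$ is bounded. The same identity now gives $0\le f\le C$ on $Q(a,1)$, and all Taylor coefficients of $f$ are bounded.

Let $\theta\in(0,1)$ be a small constant depending on $d$ and $\Lambda$. If $\rho>\theta^2$, then $q$ itself is $(C\theta^{-8},\rho)$-flat, and Lemma 2.3 applies to $f+\rho^4$. If $f(a)\ge\theta^4$, that lemma applies to $f$. Either case finishes the proof.

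We may thus assume $\rho\le\theta^2$ and $f(a)<\theta^4$. Minimality of $\sigma$ gives an index $j$ with $\partial_j^2f(a)=\Lambda_0\ge1$. From $f(a\pm\theta^2e_j)\ge0$ we get $|\partial_jf(a)|\le C\theta^2$, and hence
$$|\partial_jf|\le C\theta^2\quad\text{on }Q(a,\theta^2),\tag{3}$$
with $C$ independent of $\theta$. Let a prime denote deletion of coordinate $j$, and write
$$q=\alpha y_j^2+\ell(y')y_j+q_0(y'),\qquad|\alpha|\le C.$$

*Elimination when $a_j\le\theta$.* The polynomial
$$h=\alpha x_j^2+\ell(x'^{\circ2})=\tfrac12\partial_j^2f-5\alpha x_j^2$$
has bounded Taylor coefficients, and $h(a)\ge1/4$ for small $\theta$. We have $f=x_j^2h+q_0(x'^{\circ2})$, and Lemma 2.3 handles the first term. Put $g=q_0$. Since $g(x'^{\circ2})$ is the value of $f$ at $x_j=0$, it lies in $[0,C]$ on $Q(a',\theta^2)$.

*Elimination when $a_j>\theta$.* Put $\beta(y')=2\alpha a_j^2+\ell(y')$. Then
$$\partial_jf(a_j,x')=2a_j\beta(x'^{\circ2}),\qquad\partial_j^2f(a)=8\alpha a_j^2+2\beta(a'^{\circ2}).$$
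By (3), $|\beta(a'^{\circ2})|\le C\theta$, so $\alpha a_j^2\ge1/16$ for small $\theta$. Complete the square:
$$q=\alpha\bigl(y_j-\varphi(y')\bigr)^2+g(y'),\qquad\varphi=a_j^2-\frac{\beta}{2\alpha}.$$
For $x'\in Q(a',\theta^2)$ and small $\theta$, (3) gives
$$|\varphi(x'^{\circ2})-a_j^2|\le8a_j^2|\beta(x'^{\circ2})|\le\theta a_j<a_j^2.$$
So $\sqrt\varphi$ is real and within $\theta$ of $a_j$. Hence $g(x'^{\circ2})=f(\sqrt\varphi,x')$ lies in $[0,C]$ on $Q(a',\theta^2)$.

In both cases $g$ is a reduction of $q$ in $d-1$ variables. Apply the induction hypothesis to it, with $\theta^2$ and $C\theta^{-8}$ in place of $\tau$ and $\Lambda$, and add the certificates. ∎

From now on, fix $\tau_0=1/(2n^2)$ and $K=K(n-1,4\tau_0^{-4})$. Let $\mathcal D_\rho$ be the set of $A\in\mathcal S^n$ for which some $q_{A,i}-v(A)$ has a $(K,\rho)$-flat reduction in at least four variables. This set is semialgebraic and invariant under adding multiples of $J$.

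**Theorem 3.2 (Localization).** *For $A\in2\mathbb B$ and $r\ge1$ we have $\delta_r(A)\le Cr^{-4}$. If moreover $1/r\le\rho\le\tau_0$ and $A\notin\mathcal D_\rho$, then*
$$\delta_r(A)\le Cr^{-4}e^{-c\rho r}.$$
*The constants depend only on $n$.*

*Proof.* Given $a\in\mathbb S$, choose $i$ with $a_i^2\ge1/n$ and delete that coordinate. The cube $Q(a',\tau_0)$ lies in the unit ball, so $0\le q_{A,i}(x'^{\circ2})-v(A)\le4$ on it. With $\chi$ the indicator of $A\in\mathcal D_\rho$, Proposition 3.1 gives
$$p_A-v(A)+\chi\rho^4+K^mP_{m,\rho}(x-a)\in\Sigma_{m+1}.$$
For $2\le m\le r/2$, Lemma 2.4 with $k=r+1-m$ yields
$$\delta_r(A)\le\chi\rho^4+K^m\rho^4(t^{2m}+t^{2m+2}),\qquad t=\frac{2C_0m}{\rho r}.$$
Taking $m=2$ and $\rho=1/r$ proves the first bound for $r\ge1/\tau_0$. Smaller $r$ are covered by $\delta_r(A)\le4$.

For the second bound, put $c_1=1/(2eC_0\sqrt K)$ and $m=\lfloor c_1\rho r\rfloor$. If $m\ge2$, then $\delta_r(A)\le2\rho^4e^{-2m}\le Cr^{-4}e^{-c_1\rho r}$. Otherwise $\rho r$ is bounded, and the first bound suffices. ∎

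## 4 The exponent twelve

We now measure $\mathcal D_\rho$ and construct a matching family of excluded matrices. A flat cube may sit anywhere, but its possible positions contribute a convergent sum.

**Lemma 4.1 (Flat quadratics are rare).** *For $K'>0$, the $(K',\rho)$-flat quadratics in $d$ variables have volume at most $C\rho^{2d+4}$. Their image modulo constants has volume at most $C\rho^{2d}$. Here $C=C(d,K')$.*

*Proof.* The substitution $g(y)\mapsto\rho^4g(y/\rho^2)$ multiplies the constant coefficient by $\rho^4$ and the $d$ linear coefficients by $\rho^2$. So it suffices to prove finiteness for $\rho=1$.

A $(K',1)$-flat quadratic is bounded by $K'$ on a box $\prod_j[k_j^2,(k_j+1)^2]$ with $k\in\mathbb Z_{\ge0}^d$. Put $h_j=2k_j+1$. In the variables $(y_j-k_j^2)/h_j$ its coefficients are bounded. The change back to coefficients in $y$ is triangular, with determinant
$$\prod_jh_j^{-1}\prod_{j\le l}(h_jh_l)^{-1}=\prod_jh_j^{-(d+2)},$$
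with or without the constant term. This is summable over $k$. ∎

**Proposition 4.2.** *For $0<\rho\le1$ we have $\operatorname{vol}(2\mathbb B\cap\mathcal D_\rho)\le C\rho^8$. For $\nu>0$ and $1\le L\le\tau_0r$,*
$$\int_{2\mathbb B\setminus\mathcal D_{L/r}}\delta_r^\nu\le\omega_\nu(L)\,r^{-8-4\nu},\tag{4}$$
*where $\omega_\nu(L)$ is finite, independent of $r$, and tends to zero as $L\to\infty$.*

*Proof.* Fix $i$, a partition $Z,E,R$, and the coefficients of all monomials of $q_{A,i}$ that involve $Z\cup E$. The reduction, if defined, is the remaining part of $q_{A,i}$ plus a fixed quadratic. By Lemma 4.1 and Fubini's theorem, this partition contributes volume at most $C\rho^{2|R|}\le C\rho^8$.

For (4), consider the scales $\rho_j=2^jL/r\le\tau_0$ with $j\ge0$. Assign to each $A$ in the domain the largest $j$ with $A\notin\mathcal D_{\rho_j}$. Then either $A\in\mathcal D_{2\rho_j}$ or $\rho_j>\tau_0/2$. So the matrices assigned to $j$ have volume at most $C\rho_j^8$. Theorem 3.2 gives (4) with
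$$\omega_\nu(L)=C\sum_{j\ge0}(2^jL)^8e^{-c\nu2^jL}.\qquad∎$$

Recall that $D_s=\operatorname{diag}(s,1,1,1,1)$.

**Proposition 4.3 (Exclusion by scaling).** *Let $U\subset\mathcal S^5\setminus\mathcal K_5^{(0)}$ be compact. There is $c>0$ such that $D_sMD_s\notin\mathcal K_5^{(r)}$ whenever $M\in U$, $r\ge1$ and $0<s\le c/r^2$.*

*Proof.* Suppose $p_{D_sMD_s}=|G|^2$ on the sphere, where $G$ is a vector of polynomials of degree at most $r+2$. Suppose also that $\beta=(r+2)\sqrt s\le1$. Parametrize the sphere by
$$x_1(\theta)=\prod_{j=1}^4\cos\theta_j,\qquad x_{j+1}(\theta)=\sin\theta_j\prod_{l<j}\cos\theta_l,$$
and put $F(z)=s^{-1}G(x(\sqrt s\,z))$. This is a trigonometric sum with frequencies in $[-\beta,\beta]^4$. From $|F|^2=p_M(x_1,x_2/\sqrt s,\dots,x_5/\sqrt s)$ we obtain
$$|F(z)|\le C(1+|z|^2)\ \text{ on }\mathbb R^4,\qquad|F(z)|^2=p_M(1,z)+O(s)\ \text{ for }|z|\le1.$$

Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]^4$. For $|\alpha|=3$ and $|z|\le1$,
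$$|\partial^\alpha F(z)|=\beta^3\Bigl|\int F(z-\xi/\beta)\,\partial^\alpha\psi(\xi)\,d\xi\Bigr|\le C\beta.$$
If $T$ is the quadratic Taylor polynomial of $F$ at zero, then $p_M(1,z)-|T(z)|^2=O(\beta)$ on the unit ball. But the polynomials $p_M(1,z)$ with $M\in U$ have positive distance from the closed cone of sums of squares of degree at most four. So $\beta$ is bounded below. ∎

**Theorem 4.4.** *As $r\to\infty$, $\operatorname{vol}\Gamma_r\asymp r^{-12}$. If $A$ is uniform in $\mathbb B$, then for every $\nu>0$ and every sufficiently small fixed $\eta>0$,*
$$\mathbb E\,\delta_r(A)^\nu\asymp r^{-8-4\nu},\qquad\mathbb P\bigl(\delta_r(A)\ge\eta r^{-4}\bigr)\asymp r^{-8}.$$

*Proof.* *Upper bounds.* On $2\mathbb B\cap\mathcal D_{1/r}$, which has volume $O(r^{-8})$, use $\delta_r\le Cr^{-4}$. Elsewhere use (4) with $L=1$. This bounds the moments. Markov's inequality and (1) give the other two upper bounds.

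*Lower bounds.* The Horn matrix $H$ lies in $\mathrm{COP}_5\setminus\mathcal K_5^{(0)}$. So this set contains a closed ball $U$ of positive radius around $H+\varepsilon J$, for small $\varepsilon>0$. Take $s=c/r^2$ as in Proposition 4.3.

Consider the $n\times n$ matrices with leading block in $D_sUD_s$ and all other entries in $[0,1]$. They are copositive. They lie outside $\mathcal K_n^{(r)}$, because membership passes to principal submatrices. They form a uniformly bounded set of volume $s^6\operatorname{vol}U$, so $\operatorname{vol}\Gamma_r\ge cr^{-12}$.

By (1) and homogeneity, $\mathbb E\,\delta_r\ge cr^{-12}$. On the other hand,
$$\mathbb E\,\delta_r\le(\eta r^{-4})^{1/2}\,\mathbb E\,\delta_r^{1/2}+Cr^{-4}\,\mathbb P(\delta_r\ge\eta r^{-4}).$$
The first term is at most $C\sqrt\eta\,r^{-12}$. For small $\eta$ this forces $\mathbb P(\delta_r\ge\eta r^{-4})\ge cr^{-8}$, which also bounds every moment from below. ∎

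**Remark 4.5 (The height of the humps).** Shen and Zhong observe that the profiles $s\mapsto\varepsilon_r(D_sHD_s)$ are humps. Their maxima over $0<s\le1$ have order $r^{-4}$. Theorem 3.2 gives the upper bound. For the lower bound, fix a small $\eta>0$ and apply Proposition 4.3 to
$$D_sHD_s+\eta s^2J=D_s(H+\eta dd^\top)D_s,\qquad d=(1,s,s,s,s)^\top.$$

## 5 The limit cone

At the critical scaling $s=r^{-2}$, polynomials of degree $r$ turn into functions with bounded frequencies. This section shows that the resulting cone determines the volume asymptotically.

**Definition 5.1.** Let $\mathcal W$ be the set of $M\in\mathcal S^5$ such that $g_M(z^{\circ2})=|G(z)|^2$ on $\mathbb R^4$, for some continuous $G:\mathbb R^4\to\ell^2$ whose coordinates have distributional Fourier transforms supported in the closed unit ball.

This is a convex cone with $\mathcal K_5^{(0)}\subseteq\mathcal W\subseteq\mathrm{COP}_5$.

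### 5.1 Coordinates near the critical boundary points

A *type* is a partition $\pi=(I,Z,R)$ of $\{1,\dots,n\}$ with $I\ne\emptyset$ and $|R|=4$. For each type fix $i\in I$, and put $E=I\setminus\{i\}$. If the Hessian block of $q_{A,i}$ on $E$ is positive definite, there is a unique decomposition
$$q_{A,i}=(y_E-\varphi(y_R))^\top B\,(y_E-\varphi(y_R))+b(y)+g(y_R).\tag{5}$$
Here $B$ is positive definite, $\varphi$ is affine, and $b$ collects the monomials involving $Z$. The reduction $g$ is the minimum of $q_A$ subject to $\sum y_j=1$, $y_Z=0$ and prescribed $y_R$. In particular, neither $g$ nor the definiteness condition depends on the choice of $i$.

Let $w$ list the entries of the matrix of $q_{A,i}$ that have an index in $E\cup Z$. Then $w$ determines $B,\varphi,b$, and the map $A\mapsto(w,g)$ preserves volume. For $s\ge0$ and $M\in\mathcal S^5$, let $A_s(w,M)$ be the matrix with data $w$ and $g=g_{D_sMD_s}$. It is continuous in $(s,w,M)$. For $s>0$, the map $(w,M)\mapsto A_s(w,M)$ is injective with Jacobian $s^6$, and $g(y)=s^2g_M(y/s)$.

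Let $u$ be the point with $u_Z=0$, $u_R=0$, $u_E=\varphi(0)$ and $\sum u_j=1$. The matrix $A_0=A_0(w,M)$ satisfies $(A_0u)_j=0$ for $j\in I\cup R$, and $2(A_0u)_j=\partial_jb(u)$ for $j\in Z$. Call $(w,M)$ *regular* if:

- $u$ lies in $\Delta$ and has support $I$;
- $A_0$ is copositive and $u$ is its only zero in $\Delta$;
- $\partial_jb(u)>0$ for all $j\in Z$.

For a regular pair, the matrix $A_0$ determines the type.

**Lemma 5.2.** *For almost every $(w,M)$, either the pair is regular or $A_0(w,M)\notin\partial\,\mathrm{COP}_n$.*

*Proof.* In the chart we can write
$$q_{A_0,i}=\sum_{j\in Z}\mu_jy_j+(y-u)^\top N(y-u).$$
The data $(u_E,\mu,N)$, together with the first row of $M$, are smooth coordinates for $(w,M)$. The only constraint is that $N_{EE}$ be positive definite. Discard the null set where $u$ lies on the relative boundary of the face of $\Delta$ indexed by $I$.

Along the line $(u_E,\mu+t\mathbf1,N+t\,\mathrm{Id})$, the quadratic increases strictly at every point of $\Delta\setminus\{u\}$. Suppose it is nonnegative on $\Delta$ at $t_0$. If $u\notin\Delta$, then $A_0$ is strictly copositive for all $t>t_0$. If $u\in\Delta$, first-order optimality gives $\mu+t_0\mathbf1\ge0$, so the pair is regular for all $t>t_0$. Each line thus contains at most one exceptional point, and Fubini's theorem applies. ∎

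### 5.2 Convergence of the hierarchy

**Proposition 5.3 (Scaling limit).** *Let $(w,M)$ be regular, and put $A^{(r)}=A_{r^{-2}}(w,M)$. For all sufficiently large $r$:*

1. *$A^{(r)}\in\mathrm{COP}_n$ if and only if $M\in\mathrm{COP}_5$;*
2. *if $M\in\operatorname{int}\mathcal W$, then $A^{(r)}\in\mathcal K_n^{(r)}$;*
3. *if $M\notin\mathcal W$, then $A^{(r)}\notin\mathcal K_n^{(r)}$.*

*Proof.* Write $b=\sum_{j\in Z}y_j\ell_j(y)$ with $\ell_j$ affine. Then $\ell_j(u)>0$. By regularity there are a neighbourhood $V$ of $u$ in $\Delta$ and $c>0$ such that, for large $r$,
$$\ell_j\ge c\ \text{ on }V,\qquad q_{A^{(r)}}\ge c\ \text{ on }\Delta\setminus V.\tag{6}$$

*Copositivity.* If $M$ is copositive, then so is $A^{(r)}$, by (5) and (6). Otherwise $g_M(\bar y)<0$ for some $\bar y\ge0$. The point with $y_R=\bar y/r^2$, $y_Z=0$ and $y_E=\varphi(y_R)$ lies in $\Delta$ for large $r$, and $q_{A^{(r)}}$ is negative there.

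*Membership.* Let $M\in\operatorname{int}\mathcal W$. There are $\tau\in(0,1)$ and $\varepsilon>0$ such that $g_M(y/\tau^2)-\varepsilon$ belongs to $\mathcal W$. Hence $g_M(z^{\circ2})-\varepsilon=|G(z)|^2$, where $G$ has Fourier support in the ball of radius $\tau$.

Fix $\tau<\tau_1<\tau_2<1$. Choose a real Schwartz function $\psi$ such that $\hat\psi$ equals one near that ball and is supported in the ball of radius $\tau_1$. Then
$$G(rx)=\int G(z)\,\psi(rx-z)\,dz.$$
For $|x|\le1$, the range $|z|>2r$ contributes $O(r^{-N})$ for every $N$. In the remaining range, Fourier inversion expresses $\psi(rx-z)$ through the functions $e^{\mathrm ir\xi\cdot x}$ with $|\xi|\le\tau_1$.

Truncate the Chebyshev expansion of $e^{\mathrm i\tau_1rt}$ on $[-1,1]$ at degree $l=\lfloor\tau_2r\rfloor$. Bernstein's estimate on the ellipse with parameter $e^\eta$ bounds the error by $C_\eta\exp(\tau_1r\sinh\eta-l\eta)$. For small $\eta>0$ this is exponentially small. Substitute $t=\xi\cdot x/\tau_1$ and take real parts. We obtain an $\ell^2$-valued polynomial $T_r$ of degree at most $l$ with
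$$|G(rx)-T_r(x)|=O(r^{-N})\qquad(|x|\le1)$$
for every $N$. Its coefficients span a finite-dimensional space, so $|T_r|^2$ is a finite sum of squares. For large $r$, Lemma 2.2 absorbs the approximation error and gives
$$g_M(r^2x_R^{\circ2})-\varepsilon/2\in\Sigma_l.\tag{7}$$

Put $p=p_{A^{(r)}}-\varepsilon r^{-4}/2$. We claim that $p+CP_{3,1}(x-a)\in\Sigma_l$ for all $a\in\mathbb S$. If $a^{\circ2}\in V$, use (5) and (7), and apply Lemma 2.3 to each term $x_j^2\ell_j(x^{\circ2})$. Otherwise apply Lemma 2.3 directly to $p$, using (6).

Lemma 2.4 with $k=r-l$ now gives $p+Cr^{-6}\in\Sigma_r$. For large $r$ we have $Cr^{-6}\le\varepsilon r^{-4}/2$, so $p_{A^{(r)}}\in\Sigma_r$.

*Exclusion.* Suppose that $p_{A^{(r)}}=|G_r|^2$ on $\mathbb S$, with $\deg G_r\le r+2$, for infinitely many $r$. We show that $M\in\mathcal W$.

The vectors $G_r$ are uniformly bounded on $\mathbb S$. Every $\zeta\in\mathbb C^n$ with $\sum\zeta_j^2=1$ has the form $a\cosh t+\mathrm ia'\sinh t$, with $a,a'$ real and orthonormal and $t\ge0$. A trigonometric polynomial of degree $k$ that is bounded by $C$ on $\mathbb R$ is bounded by $Ce^{kt}$ at $\mathrm it$. Applying this on the great circle through $a,a'$ gives
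$$|G_r(\zeta)|\le Ce^{(r+2)|\operatorname{Im}\zeta|}.$$

For $\xi\in\mathbb C^4$ near zero, define $X(\xi)$ by
$$X_R=\xi,\qquad X_Z=0,\qquad X_j=\sqrt{\varphi_j(\xi^{\circ2})}\quad(j\in E),\qquad X_i=\Bigl(1-\sum_{j\ne i}X_j^2\Bigr)^{1/2}.$$
Since $u_j>0$ on $I$, this map is holomorphic near zero and real on real arguments. Its derivative at zero is an isometric inclusion. So for each $\tau>1$ there is $c_\tau>0$ with $|\operatorname{Im}X(\xi)|\le\tau|\operatorname{Im}\xi|$ for $|\xi|\le c_\tau$. On the ball $|z|\le c_\tau r$, the function $F_r(z)=r^2G_r(X(z/r))$ satisfies
$$|F_r(z)|\le C_\tau r^2e^{\tau|\operatorname{Im}z|},\qquad|F_r(z)|^2=g_M(z^{\circ2})\quad\text{for real }z.$$

We remove the factor $r^2$. Fix a real $z_0$ with $|z_0|\le c_\tau r/2$ and a real unit vector $\omega$. On the half-disc $|t|\le c_\tau r/2$, $\operatorname{Im}t\ge0$, consider
$$\frac{e^{\mathrm i\tau t}F_r(z_0+t\omega)}{(t+\mathrm i)^2}.$$
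Its norm is at most $C(1+|z_0|^2)$ on the diameter and at most $C_\tau$ on the arc. The maximum principle gives
$$|F_r(z)|\le C_\tau(1+|z|)^4e^{\tau|\operatorname{Im}z|}\qquad(|z|\le c_\tau r/2).\tag{8}$$

Enumerate the Taylor coefficients of $F_r$ at zero in a fixed order. After a real isometry into $\ell^2$, the $j$-th coefficient lies in the span of the first $j$ basis vectors. By (8), Cauchy's estimates and a diagonal argument, a subsequence converges locally uniformly in norm to an entire function $F$. It satisfies $|F(z)|^2=g_M(z^{\circ2})$ on $\mathbb R^4$, and it satisfies the bound (8) on $\mathbb C^4$ for every $\tau>1$. By the Paley–Wiener–Schwartz theorem, that bound places the Fourier support of each coordinate in the ball of radius $\tau$. Hence $M\in\mathcal W$. ∎

### 5.3 The asymptotic volume

For each type put
$$Y_\pi=\{(w,M)\text{ regular}:\ \|A_0(w,M)\|_F\le1,\ M\in\mathrm{COP}_5\setminus\mathcal W\}.$$

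**Theorem 5.4.** *For every $n\ge5$,*
$$\lim_{r\to\infty}r^{12}\operatorname{vol}\Gamma_r=\gamma_n:=\sum_\pi\operatorname{vol}Y_\pi,\qquad0<\gamma_n<\infty.$$
*In particular, with $M'$ the lower $4\times4$ block of $M$,*
$$\gamma_5=5\operatorname{vol}\{M\in\mathrm{COP}_5\setminus\mathcal W:\ \|M'\|_F\le1\}.$$

*Proof.* *Pointwise convergence.* If $A_0(w,M)$ is not copositive, then $A_{r^{-2}}(w,M)\notin\Gamma_r$ for large $r$. The same holds if it is strictly copositive, by Theorem 3.2. The boundary of the convex set $\mathcal W$ is null, and so is $\{\|A_0\|_F=1\}$, by homogeneity. Lemma 5.2 and Proposition 5.3 therefore show that
$$\mathbf1\bigl[A_{r^{-2}}(w,M)\in\Gamma_r\bigr]\longrightarrow\mathbf1_{Y_\pi}(w,M)\quad\text{almost everywhere}.\tag{9}$$

*Lower limit.* Choose compact sets $Y'_\pi\subseteq Y_\pi$. Their images under $A_0$ are pairwise disjoint compact sets, since $A_0$ determines the type. So their images under $A_{r^{-2}}$ are disjoint for large $r$. The Jacobian is $r^{-12}$, and (9) gives
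$$\liminf r^{12}\operatorname{vol}\Gamma_r\ge\sum_\pi\operatorname{vol}Y'_\pi.$$
By inner regularity, the lower limit is at least $\gamma_n$.

*Upper limit.* Fix $L\ge1$. By (1) and (4), for large $r$,
$$\operatorname{vol}(\Gamma_r\setminus\mathcal D_{L/r})\le C\omega_1(L)r^{-12}.$$
If $A\in\Gamma_r\cap\mathcal D_{L/r}$, then $0\le v(A)\le Cr^{-4}$. So some $q_{A,i}$ itself has a $(K',L/r)$-flat reduction in $d\ge4$ variables, where $K'=K+C$. By Lemma 4.1 and Fubini's theorem, the cases $d\ge5$ have volume $O_L(r^{-14})$.

When $d=4$, we have $A=A_{r^{-2}}(w,M)$ for some type, where $w$ lies in a fixed bounded set and $g_M$ is $(K',L)$-flat. These pairs form a set independent of $r$, of finite volume by Lemma 4.1. Dominated convergence and (9) give
$$\limsup r^{12}\operatorname{vol}\Gamma_r\le\gamma_n+C\omega_1(L).$$
Now let $L\to\infty$. Theorem 4.4 shows that the limit is positive and finite.

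For $n=5$ there are five types, and $w$ is empty. Up to a permutation, $A_0=0\oplus M'$. Regularity means that $M'$ is strictly copositive, which holds for almost every $M\in\mathrm{COP}_5$. ∎

**Corollary 5.5 (The entry level).** *Let $A$ be uniform in $\mathbb B\cap\mathrm{COP}_n$, and let $\iota(A)=\inf\{r:A\in\mathcal K_n^{(r)}\}$. For $\nu>0$, the moment $\mathbb E\,\iota^\nu$ is finite exactly when $\nu<12$. For each $t\ge1$,*
$$\lim_{r\to\infty}\mathbb P(\iota>tr\mid\iota>r)=t^{-12}.$$

*Proof.* The probability $\mathbb P(\iota>r)$ is a fixed multiple of $\operatorname{vol}\Gamma_r$. ∎

## 6 Consequences for exactness

By Theorem 3.2, the error is usually smaller than any fixed power of $r$. We now turn such an approximate certificate into an exact certificate for a nearby matrix, using a perturbation that does not decrease volume.

For $u\in\Delta$ with support $I$, put $i=\min I$ and define the matrix $R_u$ by
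$$q_{R_u,i}(y)=\sum_{j\ne i}(y_j-u_j)^2+\sum_{j\notin I}y_j.$$

**Lemma 6.1 (Exact repair).** *Let $r$ be sufficiently large in terms of $n$, and put $\eta=r^{-8}$. Let $A\in\mathbb B$, and let $u$ minimize $q_A$ on $\Delta$, with all its nonzero coordinates at least $\eta$. If $\delta_r(A)\le r^{-10n-25}$, then $\delta_{r+2}(A+\eta R_u)=0$.*

*Proof.* Put $\varepsilon=\delta_r(A)$, $k=r+2$ and $q=q_{A,i}-v(A)$. Averaging a certificate over sign changes of $x$ gives, on $\Delta$,
$$q+\varepsilon=\sum_{T\subseteq\{1,\dots,n\}}|g_T(y)|^2\prod_{j\in T}y_j,$$
where the $g_T$ are polynomial vectors and each term has degree at most $k$. Evaluating at $u$ gives
$$\sum_{T\subseteq I}|g_T(u)|^2\le\varepsilon_1^2,\qquad\varepsilon_1=(\varepsilon\eta^{-n})^{1/2}\le r^{-n-25/2}.$$
Replace $g_T$ by $g_T-g_T(u)$ for $T\subseteq I$, and call the new sum $F$. Then $F(x^{\circ2})\in\Sigma_k$ and $|\sqrt F-\sqrt{q+\varepsilon}|\le\varepsilon_1$ on $\Delta$. Hence $e=q-F$ satisfies $|e|\le C\varepsilon_1$ on $\Delta$.

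On the face indexed by $I$, both $q$ and $F$ vanish to second order at $u$. With $z=y-u$, Taylor's formula with integral remainder gives
$$e=\sum_{j\notin I}c_jy_j+\sum_{j,l\ne i}e_{jl}(y)z_jz_l,\qquad\deg e_{jl}\le k.$$
Markov's polynomial inequality on a simplex says that one differentiation increases the supremum norm by a factor of at most $Ck^2$. Thus $|c_j|$ and $|e_{jl}|$ are at most $Ck^4\varepsilon_1$ on $\Delta$. By Lemma 2.2, $\lambda\pm e_{jl}(x^{\circ2})\in\Sigma_k$ for $\lambda=Ck^{n+4}\varepsilon_1$, and we may assume $\lambda\ge|c_j|$. The identity
$$4e_{jl}z_jz_l+2\lambda(z_j^2+z_l^2)=(\lambda+e_{jl})(z_j+z_l)^2+(\lambda-e_{jl})(z_j-z_l)^2$$
then shows that $e(x^{\circ2})+n\lambda\,p_{R_u}\in\Sigma_{k+2}$.

For large $r$ we have $n\lambda\le Cr^{-17/2}\le\eta$. So $p_{A+\eta R_u}-v(A)\in\Sigma_{r+4}$. Since $v(A+\eta R_u)=v(A)$, the claim follows. ∎

**Theorem 6.2.** *For $A$ uniform in $\mathbb B$ and all large $r$,*
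$$c\,r^{-8}\le\mathbb P\bigl(\delta_r(A)>0\bigr)\le C\,r^{-8}\log^8r.$$

*Proof.* The lower bound follows from Theorem 4.4. For the upper bound, put $\eta=r^{-8}$.

The function $v$ is concave, and each minimizer $u$ gives a supergradient $uu^\top$. So almost every $A$ has a unique minimizer $u(A)$. Let $\Omega_I$ be the set where it is unique and has support $I$, and put $E=I\setminus\{\min I\}$. On $\Omega_I$, the matrix $B$ of the quadratic terms of $q_{A,i}$ in $y_E$ is positive definite, by uniqueness. The linear coefficients of $y_E$ are $-2Bu_E$. Use $u_E$ as a coordinate in their place. Volume then has density proportional to $\det B$.

The map $\Psi(A)=A+\eta R_{u(A)}$ sends $\Omega_I$ into itself. It fixes $u$, translates the other coordinates by a vector depending only on $u$, and replaces $B$ by $B+\eta\,\mathrm{Id}$. Hence $\Psi$ is injective and does not decrease volume. It moves each matrix by at most $C\eta$.

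Remove from $\mathbb B$ the null set where the minimizer is not unique, and three further sets:

- the matrices within $C\eta$ of $\partial\mathbb B$, which have volume $O(\eta)$;
- those whose minimizer has a coordinate in $(0,\eta)$, which have volume $O(\eta)$ in the coordinates above;
- those in $\mathcal D_\rho$ with $\rho=C'(\log r)/r$, which have volume $O(\rho^8)$.

For large $C'$, Theorem 3.2 shows that Lemma 6.1 applies to every remaining matrix. So $\Psi$ maps the remaining set into $\mathbb B\cap\{\delta_{r+2}=0\}$. It follows that $\operatorname{vol}(\mathbb B\cap\{\delta_{r+2}>0\})\le C(\eta+\rho^8)$. ∎

## 7 Conclusions

In every dimension $n\ge5$, the volume missed by Parrilo's level $r$ is asymptotic to $\gamma_nr^{-12}$. It gathers near boundary matrices with a single zero at which strict complementarity fails in exactly four coordinates. After a Schur complement, the missed matrices are lopsided scalings of $5\times5$ matrices. The mechanism seen numerically on the Horn orbit in [17] therefore accounts for the whole leading term.

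We leave three questions open. First, Theorem 5.4 gives the volume between levels $r$ and $tr$ for fixed $t>1$, but it does not show that a single gap has volume asymptotic to $12\gamma_nr^{-13}$. Second, we do not know whether the logarithm in Theorem 6.2 can be removed. Third, we have no explicit inequalities describing $\mathcal W$. Such a description would give a way to evaluate $\gamma_5$.
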